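# Goldfarb's Variable Metric Gradient Projection Algorithm Can Fail on a Strictly Convex Quadratic Program

Claude

*Autonomous unpublished manuscript*

Goldfarb's algorithm for linearly constrained optimization combines Rosen's gradient projection with the DFP update. It is studied here with exact line searches, the identity as initial metric, and linearly independent active constraints. Three results are obtained. First, for every value of the constraint release threshold, there is a strictly convex quadratic program with three variables and two constraints on which the iterates converge to a non-KKT point from an open set of starting points. Second, for random quadratic programs of this size whose data and starting point have a continuous positive density, the expected number of iterations needed to come within 1/2 of the optimal value is infinite. Third, every other fixed member of the restricted Broyden class gives convergence for all strictly convex $C^2$ objectives with a bounded feasible level set.

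## 1. Introduction

Many algorithms for constrained optimization project the gradient onto the active constraints in a metric built by quasi-Newton updates. We consider the problem for which this idea was first developed:

$$\min f(x)\quad\text{s.t.}\quad c_j(x)=a_j^Tx-b_j\le 0,\quad j\in I, \tag{1}$$

where $I=\{1,\dots,m\}$, $x\in R^n$, and $f$ is smooth and convex.

In 1960, Rosen [1] introduced the gradient projection method, whose global convergence was established by Du and Zhang [2]; see also [3]. In 1969, Goldfarb [4] combined it with the Davidon–Fletcher–Powell (DFP) update. Without constraints, DFP with exact line searches terminates finitely on strictly convex quadratics, converges on uniformly convex functions (Powell [5]), and generates the same points as BFGS (Dixon [6]). Thus both ingredients of Goldfarb's algorithm converge. For their combination we know of neither a convergence proof nor a counterexample. Convergence theorems have instead been obtained for differently designed algorithms, such as Ritter's [7], or by assuming uniform upper and lower bounds on the quasi-Newton matrices. The gradient projection filter algorithm of Wang, Hua, and Tang [8] is analyzed under this assumption.

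The closest negative results concern other situations. Wolfe's zigzagging example [9] has a fixed metric and an objective with unbounded second derivatives. Chamberlain [10] found cycles in variable metric methods of the sequential quadratic programming type. Powell [11] showed that DFP with unit steps can be very slow on quadratics. Recently, Liu et al. [12] proved that unconstrained DFP can fail on uniformly convex functions, using inexact steps and nonquadratic objectives.

In this paper, we show that Goldfarb's algorithm is not globally convergent, even with exact line searches and a strictly convex quadratic objective. The changes of the active set alone destroy the matrix bounds that are usually assumed. Section 2 states the algorithm, and Section 3 constructs the counterexample. Section 4 gives lower bounds on the number of iterations for random problems and for updates close to DFP. Section 5 shows that DFP is the only failing member of the restricted Broyden class. The last section gives an explicit instance.

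## 2. Preliminaries and Goldfarb's Algorithm

Let $X$ be the feasible set, $J(x)=\{j:c_j(x)=0\}$, and $g=\nabla f$. We assume the following.

(A1) The vectors $a_j$, $j\in J(x)$, are linearly independent for every $x\in X$.

(A2) $f$ is strictly convex and $C^2$, and $\Omega=\{x\in X:f(x)\le f(x_0)\}$ is bounded.

Then (1) has a unique solution $x^*$, with value $f^*$.

Let $T_J=\{d:a_j^Td=0,\ j\in J\}$, and let $\Pi_J$ be the orthogonal projector onto $T_J$. For $j\in J=J(x)$, let $v_j$ be the unit vector in $T_{J\setminus\{j\}}\cap T_J^\perp$ with $a_j^Tv_j<0$. Put

$$\mu(x)=\max\{0,\ -g(x)^Tv_j,\ j\in J(x)\}. \tag{2}$$

If $A=(a_j,\ j\in J)$ and $\lambda=-(A^TA)^{-1}A^Tg$, then $-g^Tv_j=-\lambda_j/\sqrt{((A^TA)^{-1})_{jj}}$. This is the normalized multiplier used by Rosen and Goldfarb. A feasible $x$ is a KKT point if and only if $\Pi_{J(x)}g(x)=0$ and $\mu(x)=0$.

We write $J_k=J(x_k)$, $g_k=g(x_k)$, $\mu_k=\mu(x_k)$, and $B[d]=d^TBd$. The algorithm keeps a positive semidefinite matrix $H_k$ with range $T_{J_k}$. The inverses of $H_k$ and $\bar H_k$ on their ranges, extended by zero, are denoted by $B_k$ and $\bar B_k$.

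**Algorithm**

(S0) Choose $x_0\in X$, $\tau>0$, and $\phi\in[0,1]$. Set $H_0=\Pi_{J_0}$ and $k=0$.

(S1) If $H_kg_k=0$ and $\mu_k=0$, stop.

(S2) If $\|H_kg_k\|>\tau\mu_k$, set $W_k=J_k$ and $\bar H_k=H_k$. Otherwise *release* a constraint $j$ attaining the maximum in (2): set $W_k=J_k\setminus\{j\}$ and $\bar H_k=H_k+v_jv_j^T$.

(S3) Set $d_k=-\bar H_kg_k$, and let $\bar\alpha_k\in(0,\infty]$ be the largest feasible step size. Let $\alpha_k$ minimize $f(x_k+\alpha d_k)$ over $0\le\alpha\le\bar\alpha_k$. Set $s_k=\alpha_kd_k$ and $x_{k+1}=x_k+s_k$.

(S4) If $\alpha_k=\bar\alpha_k$, the step is *blocked*. Obtain $H_{k+1}$ from $\bar H_k$ by applying $H\leftarrow H-Ha_ja_j^TH/(a_j^THa_j)$ for each $j\in J_{k+1}\setminus W_k$.

(S5) If $\alpha_k<\bar\alpha_k$, the step is *free*, and $J_{k+1}=W_k$. With $s=s_k$ and $y=\Pi_{W_k}(g_{k+1}-g_k)$, set $B_{k+1}=(1-\phi)B^{\rm BFGS}+\phi B^{\rm DFP}$, where for $d\in T_{W_k}$

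$$B^{\rm BFGS}[d]=\min_t\bar B_k[d-ts]+\frac{(y^Td)^2}{y^Ts},\qquad B^{\rm DFP}[d]=\bar B_k\Big[d-\frac{y^Td}{y^Ts}s\Big]+\frac{(y^Td)^2}{y^Ts}. \tag{3}$$

(S6) Set $k=k+1$ and return to (S1).

Goldfarb's original choice is $\phi=1$ and $\tau=1/2$. For $\phi=1$, (S5) is the familiar formula

$$H_{k+1}=\bar H_k-\frac{\bar H_kyy^T\bar H_k}{y^T\bar H_ky}+\frac{ss^T}{y^Ts}.$$

Every $d_k$ is a feasible descent direction, and $y^Ts>0$ at free steps. Hence the algorithm is well defined.

**Lemma 1.** *The direction $d_k$ minimizes $g_k^Td+\frac12\bar B_k[d]$ on $T_{W_k}$. After a release, $\bar B_k[d+tv_j]=B_k[d]+t^2$ for $d\in T_{J_k}$. After a blocked step, the form $B_{k+1}$ is the restriction of $\bar B_k$ to $T_{J_{k+1}}$.*

*Proof.* The first two claims follow from the definitions. For the third, let $H$ have range $T$ and inverse $B$ on $T$. The matrix $H'=H-Haa^TH/(a^THa)$ has range $T\cap a^\perp$, and $H'Bd=d$ for every $d$ in this subspace. □

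## 3. Failure of Global Convergence

Write $x=(u,z)$ with $u=(u_1,u_2)$, and let $e_3=(0,0,1)$. For $0<\omega<\pi/2$, consider

$$\min\ f(x)=\eta u_1+\rho z+\tfrac12Q(u,\epsilon z)\quad\text{s.t.}\quad |u_1|\le u_2\tan(\omega/2). \tag{4}$$

Here $\epsilon>0$ is small, and $(\omega,\rho,\eta)$ is close to $(\omega_0,1,0)$. The quadratic form $Q$ on $R^3$ is positive definite and close to

$$Q_0(u,\zeta)=G(u_2-\zeta)^2.$$

The constants $\omega_0$ and $G>0$ are chosen below. Problem (4) satisfies (A1) and (A2).

The feasible set is a wedge. Its two *walls* are $\{Rt_\pm+ze_3:R>0\}$, with inner unit normals $v_\pm$, where

$$t_\pm=\big(\pm\sin\tfrac\omega2,\cos\tfrac\omega2,0\big),\qquad v_\pm=\big(\mp\cos\tfrac\omega2,\sin\tfrac\omega2,0\big),\qquad t_\mp=t_\pm\cos\omega+v_\pm\sin\omega. \tag{5}$$

The iterates will repeat a *cycle* of two iterations. The first releases the current wall and is blocked by the opposite one. The second keeps the new wall and makes a free step along it. Each cycle increases $B_k[e_3]$, and the increase is just fast enough to keep $z$ positive forever.

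For an iterate $x_k=(u^k,z_k)$ on a wall, set

$$\theta=B_k[e_3]^{-1/2},\qquad \zeta=\epsilon z_k/\theta,\qquad \delta=\epsilon\theta. \tag{6}$$

Introduce scaled variables by $u=\theta\hat u$ and $z=z_k+\theta^2\hat z$, and divide both $f$ and the form $B_k$ by $\theta^2$. Up to a constant, the objective becomes

$$\hat f=\hat\eta\hat u_1+\rho\hat z+\tfrac12Q(\hat u,\zeta+\delta\hat z),\qquad\hat\eta=\eta/\theta. \tag{7}$$

The iterate becomes $Rt_\pm$, and the form becomes

$$\hat B[d_Rt_\pm+d_ze_3]=(d_z+wd_R)^2+\Sigma d_R^2,\qquad\Sigma>0. \tag{8}$$

We call $\chi=(R,w,\Sigma)$ the *state*. We also write $\phi=1-\delta\hat\phi$ and collect the perturbations in the vector

$$D=(\omega-\omega_0,\ \rho-1,\ Q-Q_0,\ \hat\eta,\ \hat\phi).$$

**Lemma 2.** *All operations of the algorithm keep their form in the scaled variables, except that the condition for a release becomes*

$$\|\hat d_u\|^2+\theta^2\hat d_z^2\le\tau^2\hat\mu^2. \tag{9}$$

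*Here $\hat d$ is the scaled direction before release, and $\hat\mu$ is given by (2) for $\hat f$.*

*Proof.* Minimization of the quadratic model, the line search, restriction of a form, and the updates (3) are invariant under affine changes of variables and a common scaling of $f$ and $B$. The present scaling preserves both walls and their normal lines. Moreover, $(v_\pm^Td)^2/\theta^2=(v_\pm^T\hat d)^2$, so it preserves the release formula of Lemma 1. Finally, $d=(\theta\hat d_u,\theta^2\hat d_z)$ and $\mu=\theta\hat\mu$, which gives (9). □

We call the case $\delta=0$, $D=0$ the *limit model*. It has $\phi=1$ and $\hat f=\hat z+\frac G2(\hat u_2-\zeta)^2$. This function is not strictly convex, but all steps used below are well defined. Put

$$\psi=\frac{\omega_0}2,\quad C=\cos\omega_0,\quad S=\sin\omega_0,\quad\gamma=G\cos^2\psi,\quad\kappa=1+\frac{\gamma C^2}{S^2},\quad P=\frac{G\zeta\cos\psi}{1+C}.$$

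On either wall of the limit model, $\hat f=\hat z+q(R)$, where

$$q'(R)=\gamma R-(1+C)P,\qquad v_\pm^T\nabla\hat f=q'(R)\tan\psi. \tag{10}$$

A state is called *standard* if $w=q'(R)$ and $\Sigma=\gamma$. For fixed $\zeta$, the standard states lie on a line, which we parametrize by $p=-w$.

**Lemma 3.** *In the limit model, consider an iteration without release from a state with $\ell=(q'(R)-w)/\Sigma>0$. Define $R_+$ by*

$$q'(R_+)=w-1/\ell, \tag{11}$$

*and suppose that $R_+>0$. Then the direction is $(d_R,d_z)=(-\ell,\ w\ell-1)$, and the step is free and ends in the standard state at $R_+$.*

*For nearby $(\chi,\zeta,\delta,D)$, the updated form satisfies $\hat B_+[e_3]^{1/2}=1+\delta\beta$. The function $\beta$ is smooth and equals $1/(\ell\cos\psi)$ in the limit model.*

*Proof.* Minimizing $d_z+q'(R)d_R+\frac12\hat B[d]$ gives the stated direction. The directional derivative vanishes when $-\ell q'(R_+)+w\ell-1=0$, which is (11). Since $R_+>0$, the step is free.

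If $\delta=0$, then for every $D$ we have $\phi=1$, and the component $y_z$ of $y$ vanishes. Hence $\hat B_+[e_3]=1$ by (3). The step and the update depend smoothly on $(\chi,\zeta,\delta,D)$, because the curvature along the direction is close to $\gamma\ell^2>0$. This proves that the smooth function $\beta$ exists.

In the limit model, the secant equation $\hat B_+s=y$ reads

$$s_z+w_+s_R=0,\qquad w_+(s_z+w_+s_R)+\Sigma_+s_R=\gamma s_R.$$

The exact line search gives $s_z+q'(R_+)s_R=0$. Thus $w_+=q'(R_+)$ and $\Sigma_+=\gamma$.

To compute $\beta$, take $D=0$ and $\delta$ small, and let $\alpha$ be the step size. The $\hat u_2$ component of the step is $s_2=-\alpha\ell\cos\psi+O(\delta)$, and

$$y_z=-\delta Gs_2+O(\delta^2),\qquad y^Ts=Gs_2^2+O(\delta),\qquad e_3^T\hat Bs=-\alpha+O(\delta).$$

Therefore (3) gives

$$\hat B_+[e_3]=1-\frac{2y_z\,e_3^T\hat Bs}{y^Ts}+O(\delta^2)=1+\frac{2\delta}{\ell\cos\psi}+O(\delta^2).\qquad\square$$

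The function

$$h(\xi)=\kappa\Big(\frac{C^2}{\xi}-S^2\Big)-(1+C)\Big(1+\frac{1+C}{C}\,\xi\Big) \tag{12}$$

decreases strictly from $+\infty$ to $-\infty$ on $(0,\infty)$. Let $\xi_*$ be its zero.

**Definition 4.** The pair $(\omega_0,G)$ is *admissible* for $\tau$ if

$$\xi_*>1,\qquad\frac1{\tau^2}<\frac{C\kappa}{(1+C)\xi_*}<\frac1{\tau S}. \tag{13}$$

**Lemma 5.** *An admissible pair exists for every $\tau>0$.*

*Proof.* Fix $\xi_0>\max\{1,\tau^{-2}\}$. For each $\omega_0$, choose $G>0$ so that $\kappa=2\xi_0(1+2\xi_0)$. As $\omega_0\to0$, we have $h(\xi)\to\kappa/\xi-2(1+2\xi)$, and so $\xi_*\to\xi_0$. The middle term in (13) tends to $1+2\xi_0>\tau^{-2}$, while $1/(\tau S)\to\infty$. □

From now on an admissible pair is fixed.

**Lemma 6.** *There are $\zeta_*>0$ and a smooth curve of standard states $\chi_*(\zeta)$ with the following properties. If $\theta\le1$ and $(\chi,\zeta,\delta,D)$ is close to $(\chi_*(\zeta_*),\zeta_*,0,0)$, then the next two iterations form a cycle. At its end,*

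$$\chi_+=\Phi,\qquad\frac1{\theta_+}=\frac1\theta+\epsilon\beta,\qquad\zeta_+=\zeta+\delta E, \tag{14}$$

*where, for each starting wall, $\Phi,\beta,E$ are smooth functions of $(\chi,\zeta,\delta,D)$. In the limit model these functions are the same for both walls, and at $\chi=\chi_*(\zeta)$:*

*(i) $\Phi=\chi_*(\zeta)$, and $\partial\Phi/\partial\chi$ has spectral radius less than one;*

*(ii) $\beta>0$;*

*(iii) $E$ has the sign of $\zeta_*-\zeta$.*

*Proof.* We first compute a cycle of the limit model from a standard state with $0<p<P$. We then check that the algorithm follows it.

Before release the direction is $-e_3$, and $\hat\mu=p\tan\psi$. After release it is $\hat\mu v_\pm-e_3$. By (5) and (10), it meets the opposite wall at $R'=R/C$ with step size $\alpha'$, where

$$\alpha'=\frac{RS}{C\hat\mu}=\frac{(1+C)R}{Cp},\qquad q'(R')=\frac{S^2P-p}{C}. \tag{15}$$

By Lemma 1 and (5), the restricted form has $w'=-Cp$ and $\Sigma'=\gamma C^2+S^2=\kappa S^2$. Lemma 3 then gives

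$$\ell=\frac{P-p}{C\kappa},\qquad p_+=Cp+\frac{C\kappa}{P-p}. \tag{16}$$

For each $\xi>1$, a fixed point of (16) is given by

$$p=\sqrt{\frac{C\kappa}{(1-C)\xi}},\qquad P=(1+\xi)p. \tag{17}$$

Here $dP/d\xi>0$, and $P$ is a positive multiple of $\zeta$. Thus $\xi$ is a smooth increasing function of $\zeta$. Let $\chi_*(\zeta)$ be the standard state given by (17), and let $\zeta_*$ correspond to $\xi_*$. At these fixed points,

$$\gamma R=(C+(1+C)\xi)p,\qquad\hat\mu^2=\frac{C\kappa}{(1+C)\xi},\qquad\ell=\frac{\xi p}{C\kappa}=\frac1{(1-C)p}=\frac1{S\hat\mu}. \tag{18}$$

We check the four decisions of the algorithm at $\xi=\xi_*$.

(a) By (13), $\|\hat d\|=1<\tau\hat\mu$. So (9) holds for all $\theta\le1$, and the first wall is released.

(b) The equation $h(\xi_*)=0$ implies $S^2(1+\xi_*)<1$, so $q'(R')<0$. The directional derivative on arrival at the opposite wall is $-1+\hat\mu q'(R')\tan\psi<0$. Hence the step is blocked.

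(c) Since $R'>R$, the value of (2) on the new wall is less than $\hat\mu$. By (13) and (18), $\|\hat d_u\|=\ell>\tau\hat\mu$. Hence the new wall is kept, whatever the value of $\theta$.

(d) We have $R_+=R>0$, so the second step is free.

These inequalities are strict and do not involve $\theta$. They therefore hold for all nearby $(\chi,\zeta,\delta,D)$, and the outcome of the cycle is smooth in these variables.

Let $Z$ be the decrease of $\hat z$ during the cycle. Release and restriction leave $\hat B[e_3]$ unchanged, so Lemma 3 gives $\theta/\theta_+=1+\delta\beta$. By (6), $\zeta_+=(\zeta-\delta Z)(1+\delta\beta)$. This proves (14), with $E=\zeta\beta-Z-\delta\beta Z$. Claim (ii) follows from Lemma 3.

In the limit model, Lemma 3 shows that $\Phi(\cdot,\zeta)$ maps a whole neighborhood into the line of standard states. On this line it acts by (16). Its Jacobian at the fixed point therefore has eigenvalues $0$, $0$, and

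$$C+\frac{C\kappa}{(P-p)^2}=C+\frac{1-C}{\xi}\in(0,1).$$

This proves (i).

At the fixed point, the first step lowers $\hat z$ by $\alpha'$. The second has step size $(R'-R)/\ell$ and $-d_z=1+Cp\ell=1/(1-C)$. Hence $Z=\alpha'+R'/\ell$. Also, $\zeta\beta=(1+C)P/(\gamma\ell)$. Using (10), (15), and (18), we obtain

$$\gamma E=-\frac{q'(R')}{\ell}-\gamma\alpha'=h(\xi).$$

Since $h$ decreases and $\xi$ increases with $\zeta$, (iii) follows. □

**Lemma 7.** *There are a compact neighborhood $U$ of $(\chi_*(\zeta_*),\zeta_*)$, on which $\zeta>0$, and constants $r_0,\beta_1,\beta_2>0$ with the following property. If $(\chi,\zeta)\in U$, $\theta\le1$, $0<\delta\le r_0$, and $\|D\|\le r_0$, then the next two iterations form a cycle, $(\chi_+,\zeta_+)\in U$, and $\beta_1\le\beta\le\beta_2$.*

*Proof.* Let $\Phi_0$ and $E_0$ denote the functions of the limit model. By Lemma 6(i), there are a norm $|\cdot|$ on $R^3$ and a number $\lambda<1$ such that

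$$|\Phi_0(\chi,\zeta)-\chi_*(\zeta)|\le\lambda|\chi-\chi_*(\zeta)|$$

near $(\chi_*(\zeta_*),\zeta_*)$. Define

$$U=\{(\chi,\zeta):\ |\zeta-\zeta_*|\le r_1,\ |\chi-\chi_*(\zeta)|\le r_2\}.$$

Choose first $r_1$ and then $r_2$ small. By Lemma 6(ii) and (iii), we can ensure that in the limit model $\beta>0$ on $U$, and that $(\zeta-\zeta_*)E_0<0$ on the part of $U$ where $|\zeta-\zeta_*|\ge r_1/2$. By compactness, both properties persist for $\delta,\|D\|\le r_0$ when $r_0$ is small. This also gives the bounds on $\beta$.

For small $r_0$, the variable $\zeta$ moves by at most $r_1/2$ in a cycle. It moves toward $\zeta_*$ whenever $|\zeta-\zeta_*|\ge r_1/2$. Hence $|\zeta_+-\zeta_*|\le r_1$. After reducing $r_0$ once more, we also have $|\chi_+-\chi_*(\zeta_+)|\le\lambda r_2+O(r_0)\le r_2$. □

The vector $D$ in Lemma 7 may change from one cycle to the next. It remains to enter $U$ from the initial matrix prescribed in (S0).

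**Theorem 8.** *There are $\bar u\in R^2$, with $(\bar u,0)$ on a wall of the wedge of angle $\omega_0$, and constants $r,K>0$ such that the following holds. In (4), let $Q$ be positive definite, and let $\epsilon$, $|\omega-\omega_0|$, $|\rho-1|$, and $\|Q-Q_0\|$ be at most $r$. Let $x_0$ be feasible with $\|(u^0,\epsilon z_0)-(\bar u,\zeta_*)\|\le r$. Then, for every $k$ satisfying*

$$K\Big(|\eta|+\frac{1-\phi}\epsilon\Big)(1+\epsilon k)\le1, \tag{19}$$

*the iterate $x_k$ exists, $f(x_k)>f^*+1/2$, and*

$$\|u^k\|\le\frac K{1+\epsilon k},\qquad\frac1K\le\epsilon z_k(1+\epsilon k)\le K,\qquad\frac1K\le\frac{B_k[e_3]^{1/2}}{1+\epsilon k}\le K. \tag{20}$$

*Proof.* Let $p_*$ be the value of $p$ in (17) at $\xi_*$. In the limit model with $\zeta=\zeta_*$, define $\bar R>0$ by $q'(\bar R)=1/p_*$, and put $(\bar u,0)=\bar Rt_+$.

At the start $\theta=1$ and $\delta=\epsilon$. By taking $r$ small and $K$ large, we can make the initial $\delta$ and $D$ as small as we wish.

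*Case 1 ($x_0$ lies on the wall).* Since $H_0$ is the orthogonal projector, $w=0$ and $\Sigma=1$. In the limit model at $\bar R$, we have $v_+^T\nabla\hat f>0$, so there is no release. Lemma 3 applies with $\ell=1/p_*$ and leads exactly to $\chi_*(\zeta_*)$. By continuity, the actual first step leads into $U$. Lemma 3 also gives $1\le1/\theta\le1+O(\epsilon)$ after this step.

*Case 2 ($x_0$ is interior).* Now $d_0=-g_0$, and $v_+^Td_0$ is negative and bounded away from zero. The first step is therefore blocked by the wall after a distance $O(r)$, and $H_1$ is the orthogonal projector onto its plane. Case 1 then applies to $x_1$.

Let $\theta_i$ be the scale after $i$ subsequent cycles. As long as Lemma 7 applies, (14) gives

$$1+\beta_1\epsilon i\le1/\theta_i\le1+O(\epsilon)+\beta_2\epsilon i. \tag{21}$$

Thus $\theta_i\le1$ and $\delta\le\epsilon$. The only components of $D$ that vary satisfy

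$$|\hat\eta|+\hat\phi=\frac{|\eta|+(1-\phi)/\epsilon}{\theta_i}.$$

For small $r$ and large $K$, (19) and (21) give $\|D\|\le r_0$ in every cycle that begins at or before iteration $k$. By induction, Lemma 7 applies to all these cycles.

During cycle $i$ we have $\|u\|=O(\theta_i)$ and $\epsilon z=\theta_i(\zeta+O(\epsilon))$, where $\zeta$ lies in a fixed compact subset of $(0,\infty)$. Each cycle has two iterations, so (20) follows from (21) after enlarging $K$.

Finally, reduce $r$ so that $r\le1/4$, $Kr\le1/2$, and $(G+1)r^2\le1/2$. Since $K|\eta|\le1$, (20) gives

$$f(x_k)\ge\rho z_k-|\eta|\,\|u^k\|\ge\frac{\rho/(K\epsilon)-1}{1+\epsilon k}>0.$$

On the other hand, $f^*\le f(-e_3)\le-\frac34+\frac12(G+1)\epsilon^2\le-\frac12$. □

We can now prove the main result.

**Theorem 9.** *Let $\phi=1$ and $\tau>0$. There are a strictly convex quadratic program in $R^3$ with two linearly independent constraints and a nonempty open set of feasible starting points from which the algorithm converges to a non-KKT point $x^\infty$. The distance $\|x_k-x^\infty\|$ is of exact order $1/k$, and $\|B_k\|$ grows at least like $k^2$.*

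*Proof.* In (4), take $\omega=\omega_0$, $\eta=0$, $\rho=1$, and $Q=Q_0+\epsilon\|u\|^2$, with $\epsilon$ small. The form $Q$ is positive definite. The starting points allowed by Theorem 8 include a nonempty open set, and (19) holds for all $k$. Hence (20) gives $x_k\to0$ and both rates. At the origin $\nabla f=e_3$, and $-e_3$ is a feasible direction. So the origin is not a KKT point. □

In this example at most one constraint is active at each iterate, and every release immediately follows a free step. Thus the failure is not removed by allowing several releases at once, or by forbidding a release after a blocked step.

## 4. The Number of Iterations

Theorem 9 uses the exact equalities $\eta=0$ and $\phi=1$. We now show that small departures from them still force very long runs. Let $N\in\{0,1,\dots,\infty\}$ be the first index with $f(x_N)\le f^*+1/2$.

An *instance* consists of the positive definite Hessian and the linear term of a quadratic $f$ on $R^3$, the coefficients of two linearly independent constraints, and a strictly feasible $x_0$. The instances form an open subset of a Euclidean space.

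**Theorem 10.** *Let $\phi=1$ and $\tau>0$. Suppose that the instance is random, with a continuous positive density on the set of instances. Then there is $c>0$ such that*

$$\operatorname{Prob}(N>k)\ge c/k\qquad\text{for all }k\ge1. \tag{22}$$

*In particular, the expected value of $N$ is infinite.*

*Proof.* Fix an instance from the proof of Theorem 9, with $x_0$ interior and all bounds involving $r$ in Theorem 8 strict. The algorithm is invariant under rigid motions, positive scalings of the constraints, and addition of a constant to $f$.

For each nearby instance, a rigid motion brings the feasible set to the form in (4). At the fixed instance, $\partial^2f/\partial u_2\partial z=-G\epsilon\ne0$. We may therefore place the origin at the unique point of the edge where $\partial f/\partial u_2=0$. The objective then has the form (4), with the same $\epsilon$. The quantities $\omega,\rho,Q,\eta$ and the new coordinates of $x_0$ depend smoothly on the instance. So Theorem 8 applies throughout a small compact neighborhood $V$ of the fixed instance.

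The function $\eta$ vanishes at the fixed instance. Its gradient there is nonzero, as is seen by adding a multiple of $u_1$ to $f$. Hence, for small $t$, the set $\{|\eta|\le t\}\cap V$ has volume at least a constant times $t$. The density has a positive lower bound on $V$. By Theorem 8, $N>k$ for every instance in $V$ with $|\eta|\le1/(K(1+\epsilon k))$. This proves (22), and summing over $k$ gives the last claim. □

**Corollary 11.** *On the problem and starting points constructed in Theorem 9, the algorithm with $\phi<1$ has*

$$N\ge\frac1{K(1-\phi)}-\frac1\epsilon.$$

*Proof.* Apply Theorem 8 with $\eta=0$. □

## 5. Global Convergence for the Other Updates

We next show that the choice $\phi=1$ in Theorem 9 is necessary. For free steps we use the potential function of Byrd and Nocedal [13] and the trace estimate of Byrd, Nocedal, and Yuan [14]. For blocked steps we adapt the comparison of slopes from the convergence theory of Rosen's method [2, 3].

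**Theorem 12.** *Fix $\tau>0$ and $\phi\in[0,1]$. The algorithm terminates at $x^*$ or converges to $x^*$ for every problem and starting point satisfying (A1) and (A2) if and only if $\phi<1$.*

*Proof.* Necessity is Theorem 9. Let $\phi<1$. The algorithm stops only at a KKT point, which must be $x^*$. Since $\Omega$ is compact, it suffices to exclude an infinite sequence with $\lim f(x_k)>f^*$. Suppose that such a sequence is generated.

First, $s_k\to0$. Otherwise a subsequence of the segments $[x_k,x_{k+1}]$, along which $f$ decreases, would converge to a nontrivial segment on which $f$ is constant. This contradicts strict convexity.

Second, there is $\nu>0$ such that, for all large $k$,

$$\max\{\|\Pi_{J_k}g_k\|,\mu_k\}\ge\nu. \tag{23}$$

Otherwise a subsequence with constant $J_k$ would converge to a KKT point. After a release, $\|\Pi_{W_k}g_k\|^2=\|\Pi_{J_k}g_k\|^2+\mu_k^2$. Hence (S2) and (23) imply that, for all large $k$,

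$$\|\Pi_{W_k}g_k\|\ge\nu\qquad\text{or}\qquad\|d_k\|\ge\tau\nu. \tag{24}$$

*Case 1 (infinitely many free steps).* For a positive definite form $B$ on a subspace, with eigenvalues $\lambda_i$, put

$$\Psi(B)=\sum_i(\lambda_i-1-\ln\lambda_i)\ge0.$$

A release adds the eigenvalue $1$ and leaves $\Psi$ unchanged. A restriction does not increase $\Psi$. Indeed, Fischer's determinant inequality gives $\Psi(B)\ge\Psi(B_{11})+\Psi(B_{22})$ for the diagonal blocks of any orthogonal splitting.

Let $L$ bound $\|\nabla^2f\|$ on $\Omega$. At a free step, put $\Delta_k=-g_k^Ts_k$ and $\Gamma_k=\|\Pi_{W_k}g_k\|/\sqrt{\Delta_k}$. Then

$$y^Ts=\Delta_k,\qquad\bar B_ks=-\alpha_k\Pi_{W_k}g_k,\qquad\bar B_k[s]=\alpha_k\Delta_k,\qquad\|y\|^2\le L\Delta_k.$$

By (3), the BFGS update raises the trace by at most $L-\alpha_k\Gamma_k^2$. The DFP update raises it by at most $L+\alpha_k(L+2\sqrt L\,\Gamma_k)$. Also $B_{k+1}\succeq B^{\rm BFGS}$, and $\det B^{\rm BFGS}=\det\bar B_k/\alpha_k$ on $T_{W_k}$. Thus

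$$\Psi(B_{k+1})-\Psi(B_k)\le L+\ln\alpha_k+\alpha_k\Lambda_k,\qquad\Lambda_k=L+2\sqrt L\,\Gamma_k-(1-\phi)\Gamma_k^2. \tag{25}$$

Since $\phi<1$, the numbers $\Lambda_k$ are bounded above.

Along free steps satisfying the first alternative in (24), we have $\Gamma_k\to\infty$, because $\Delta_k\to0$. Then $\Lambda_k\to-\infty$, and $\ln\alpha_k+\alpha_k\Lambda_k\le-\ln|\Lambda_k|\to-\infty$. Along free steps satisfying the second alternative, $\alpha_k=\|s_k\|/\|d_k\|\to0$. In both situations the right side of (25) tends to $-\infty$. This contradicts $\Psi\ge0$.

*Case 2 (all late steps are blocked).* Then $|J_k|$ is eventually nondecreasing, and it increases at every step without a release. So all late steps have a release.

Put $Y_k=B_k-\Pi_{J_k}$ and $M_k=I_n+Y_k$, where $I_n$ is the identity matrix. By Lemma 1, $Y_{k+1}=\Pi_{J_{k+1}}Y_k\Pi_{J_{k+1}}$ for large $k$. The eigenvalues of $M_k$ therefore stay in a compact subset of $(0,\infty)$.

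The maps $Y\mapsto\Pi_JY\Pi_J$ form a finite family of orthogonal projections for the Frobenius inner product. Hence $Y_k$ converges, by the following classical argument (see [15]). Pythagoras' theorem gives $\|Y_{k+1}-Y_k\|\to0$. Let $Y$ be a cluster point. A projection that does not fix $Y$ moves all points of a small ball around $Y$ by at least a fixed amount, so it is not applied to a late $Y_k$ in that ball. A projection that fixes $Y$ does not increase the distance to $Y$. Thus $Y_k\to Y$, and $M_k\to M\succ0$.

The release test, the bounds on $M_k$, and (23) give $\mu_k\ge\nu'>0$ for large $k$. Define

$$\sigma_k=(g_k^TH_kg_k)^{1/2},\qquad\bar\sigma_k=(g_k^T\bar H_kg_k)^{1/2}=(\sigma_k^2+\mu_k^2)^{1/2}. \tag{26}$$

These sequences are bounded, and $-g_k^Ts_k=\bar\sigma_k\|s_k\|_{M_k}$, where $\|d\|_{M_k}^2=M_k[d]$. Since $s_k\to0$, the decrease $f(x_k)-f(x_{k+1})$ is eventually at least a positive constant times $\|s_k\|$. Hence $\sum\|s_k\|<\infty$, and $x_k$ converges to a point $x^\infty$, with gradient $g^\infty$.

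Put $\bar\sigma=\liminf\bar\sigma_k>0$. Then

$$(g^\infty)^T(x_k-x^\infty)=-\sum_{i\ge k}(g^\infty)^Ts_i\ge(\bar\sigma-o(1))\sum_{i\ge k}\|s_i\|_M\ge(\bar\sigma-o(1))\|x_k-x^\infty\|_M.$$

For large $k$ we have $J_k\subset J(x^\infty)$, so $x_k-x^\infty\in T_{J_k}$. The Cauchy–Schwarz inequality on this subspace gives

$$(g^\infty)^T(x_k-x^\infty)\le(\sigma_k+o(1))\|x_k-x^\infty\|_M.$$

Since $f$ decreases strictly, $x_k\ne x^\infty$. Therefore $\liminf\sigma_k\ge\bar\sigma$. This contradicts (26) and $\mu_k\ge\nu'$.

Both cases are impossible, and the theorem follows. □

## 6. An Explicit Example

We finish with an instance for Goldfarb's parameters $\phi=1$ and $\tau=1/2$. The numbers below come from the formulas of Section 3.

**Example 13.** Consider

$$\begin{aligned}\min\quad&f(x)=x_3+\tfrac12(x_2-\epsilon x_3)^2+\tfrac\epsilon2(x_1^2+x_2^2)\\ \text{s.t.}\quad&7x_1-x_2\le0,\qquad-7x_1-x_2\le0.\end{aligned} \tag{27}$$

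Here $G=1$, $\tan\psi=1/7$, $C=24/25$, $S=7/25$, and $\kappa=313/25$. We have $h(4/3)>0>h(3/2)$, so $4/3<\xi_*<3/2$. The middle term in (13) is $7512/(1225\,\xi_*)$, which lies between $4.08$ and $4.60$. It is therefore between $1/\tau^2=4$ and $1/(\tau S)=50/7$, and the pair is admissible.

The constants of the construction are

$$\xi_*\approx1.370,\qquad p_*\approx14.81,\qquad\zeta_*\approx69.49,\qquad\bar u\approx(9.937,\ 69.56).$$

The solution of (27) is $x^*=(0,0,-\epsilon^{-2})$, with $f^*=-1/(2\epsilon^2)$. Both multipliers equal $1/(2\epsilon)$, so strict complementarity holds. Nevertheless, for every sufficiently small $\epsilon>0$ and every feasible starting point close enough to $(\bar u,\zeta_*/\epsilon)$, Goldfarb's algorithm converges to $x^\infty=(0,0,0)$, where $f(x^\infty)=0$.
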